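# Exponential stability or universality: the continuous method model for general variational inequality problems without symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Xu and Ou proved exponential stability of the model $\dot x=P_X[G(x)-\beta F(x)]-G(x)$ under conditions that include symmetry of $\nabla G+\beta\nabla F$. We ask which mappings $G$ make symmetry unnecessary. Suppose that $F$ and $G$ are $C^1$, Lipschitz and strongly monotone, that $F$ is $G$-strongly monotone, and that $G$ consists of copies of a mapping $G_0$. If $G_0(x)=bx+c$ with a scalar $b>0$, the model is globally exponentially stable. For every other $G_0$, it is universal with $16(d+1)^2$ copies: for suitable $F$ and $X$, any smooth flow without rest points on a closed $d$-manifold occurs on a locally exponentially attracting set, up to a constant rescaling of time. If $G_0$ is linear and nonscalar, then $8(d+1)^2+1$ copies and a single linear $F$ suffice, and only the compact convex set $X$ depends on the flow. In these examples the unique solution remains locally exponentially stable.

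**KEYWORDS:** general variational inequality, continuous method model, exponential stability, universality

**MSC2010:** 65K15 90C33 34D45 37C70

## INTRODUCTION

Let $F,G:\mathbb R^n\to\mathbb R^n$, and let $X\subset\mathbb R^n$ be nonempty, closed and convex. The general variational inequality GVI$(F,G,X)$ [1] asks for a point $x$ with

$$G(x)\in X,\qquad \langle F(x),y-G(x)\rangle\ge0\quad\forall y\in X. \tag{1}$$

Its solutions are the equilibria of the continuous method model (GPCM)

$$\dot x=P_X[G(x)-\beta F(x)]-G(x), \tag{2}$$

where $\beta>0$ and $P_X$ is the Euclidean projection. This model is due to Xia and Wang [2] and Ou and Lin [3]. Xu and Ou [4] proved exponential convergence to a solution $x^*$ under four conditions:

(a) $F$ is $G$-strongly monotone at $x^*$;

(b) $G+\beta F$ is strongly monotone;

(c) $F$ and $G$ are $C^1$;

(d) $\nabla G+\beta\nabla F$ is symmetric.

Condition (d) is sometimes unnecessary. For $G(x)=x$, the vector field in (2) is a descent direction on $X$ for Fukushima's gap function [5], and Liang [6] proved convergence from feasible initial points for strictly monotone $F$. A recent theorem of Retnaraj, Betteti, Bullo and Cortés [7, Theorem IV.6] allows other $G$. It implies global exponential stability when $G$ is a positive diagonal matrix, $F$ is affine and strongly monotone, and $X$ is a box.

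These results suggest two questions. For which $G$ can (d) be omitted, whatever $F$ and $X$ are? What can the model do for the remaining $G$?

We answer both for $C^1$, Lipschitz, strongly monotone data, in the dimension-free setting where $G$ may be repeated on several blocks of variables. Only the mappings $bx+c$ make (d) unnecessary. For every other mapping, finitely many copies allow any prescribed smooth flow without rest points on a closed manifold to occur as a local attractor (Theorem 1). For linear mappings, this happens with $F$ and $G$ fixed and linear, so that the constraint set alone determines the flow (Theorem 2).

Other universality theorems concern competitive systems [8], potential wells [9] and replicator dynamics [10]. Our strategy of perturbing a linear system with a large centre subspace follows the realization method for parabolic equations [11]. The main difficulty here is that, in Theorem 2, the only available nonlinearity is a projection onto a convex set.

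## MAIN RESULT

We begin with two definitions and four lemmas. On $\mathbb C^m$ we write $(x|y)=y^*x$. We regard $\mathbb C^m$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}(x|y)$. On a tensor product, matrices and linear functionals act on the first factor. The letter $C$ denotes positive constants that may change between occurrences.

**Definition 1** A mapping is *regular* if it is $C^1$, Lipschitz and strongly monotone. A pair $(F,G)$ is *admissible* if both mappings are regular and, for some $\omega>0$,

$$\langle F(x)-F(y),G(x)-G(y)\rangle\ge\omega\|x-y\|^2\quad\forall x,y.$$

We write $G^{[k]}(x_1,\dots,x_k)=(G(x_1),\dots,G(x_k))$.

Admissible pairs satisfy (a)–(c) for every $\beta>0$. For such a pair, $G$ is a bi-Lipschitz diffeomorphism and $F\circ G^{-1}$ is strongly monotone, so (1) has exactly one solution $x^*$. Among linear pairs, admissibility is an open condition.

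**Definition 2** A compact invariant set $K$ is *exponentially attracting* if there are $C,c>0$ such that all trajectories starting in some neighbourhood of $K$ satisfy

$$\operatorname{dist}(x(t),K)\le Ce^{-ct}\operatorname{dist}(x(0),K),\qquad t\ge0.$$

A *$d$-flow* is the flow $\varphi_t$ of a smooth, nowhere vanishing vector field on a closed $d$-manifold $M$, possibly disconnected. GPCM (2) *realizes* this flow if there are a bi-Lipschitz embedding $\Phi:M\to\mathbb R^n$ and a constant $\lambda>0$ such that:

1. every curve $t\mapsto\Phi(\varphi_{\lambda t}(m))$ is a trajectory of (2);
2. both $\Phi(M)$ and $\{x^*\}$ are exponentially attracting.

**Lemma 1** *Let $\Gamma$ be a subset of a Euclidean space $E$. Suppose that $g:\Gamma\to E$ is $\varepsilon$-Lipschitz and $\langle g(w),\tilde w\rangle=\langle g(\tilde w),w\rangle$ on $\Gamma$. Then $g$ is the restriction of an $\varepsilon$-Lipschitz gradient $\nabla\psi:E\to E$.*

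*Proof:* Wells' theorem ([12]; see [13, Theorem 3.4]) states that values $\psi$ and gradients $g$ prescribed on $\Gamma$ have such an extension if, for all $w,\tilde w\in\Gamma$,

$$\psi(\tilde w)-\psi(w)\le\tfrac12\langle g(w)+g(\tilde w),\tilde w-w\rangle+\tfrac\varepsilon4\|\tilde w-w\|^2-\tfrac1{4\varepsilon}\|g(\tilde w)-g(w)\|^2 .$$

Take $\psi(w)=\frac12\langle g(w),w\rangle$. The left side then equals the first term on the right, and the remaining two terms have a nonnegative sum. □

The next lemma records two standard attraction principles.

**Lemma 2** *Let $f$ be globally Lipschitz, and let $K$ be a compact invariant set of $\dot x=f(x)$.*

*(i) Let $\mathcal G\supset K$ be closed and invariant, with $\operatorname{dist}(x(t),\mathcal G)\le Ce^{-ct}\operatorname{dist}(x(0),\mathcal G)$ for some $c>0$ and all trajectories. If $K$ is exponentially attracting within $\mathcal G$, then it is exponentially attracting.*

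*(ii) Let $K$ be exponentially attracting, $g$ Lipschitz, and $H$ regular with monotonicity modulus $\gamma$. Suppose that, for some $\delta<\gamma$, trajectories in $K$ satisfy*

$$\|x(-t)-\tilde x(-t)\|\le Ce^{\delta t}\|x(0)-\tilde x(0)\|,\qquad t\ge0.$$

*Then the system $\dot x=f(x)$, $\dot s=-H(s)+g(x)$ has an exponentially attracting invariant set that is a Lipschitz graph over $K$.*

*Proof:* (i) Let $\Delta(t)$ and $D(t)$ be the distances from $x(t)$ to $K$ and $\mathcal G$. A point of $\mathcal G$ nearest to $x(t)$ lies within $2\Delta(t)$ of $K$. Compare with the trajectory through that point. For a large fixed $T$ and small $\Delta(t)$, Gronwall's inequality gives

$$\Delta(t+T)\le\tfrac12\Delta(t)+C_TD(t). \tag{3}$$

Since $D(t)\le Ce^{-ct}\Delta(0)$, iteration shows that $\Delta(kT)$ stays small and is at most $Ce^{-c'k}\Delta(0)$ for some $c'>0$. Gronwall's inequality covers the intermediate times.

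(ii) Any two solutions satisfy

$$\|s(t)-\tilde s(t)\|\le e^{-\gamma(t-t_0)}\|s(t_0)-\tilde s(t_0)\|+C\int_{t_0}^te^{-\gamma(t-\tau)}\|x(\tau)-\tilde x(\tau)\|\,d\tau. \tag{4}$$

Along the trajectory with $x(0)=x\in K$, solve the second equation with $s(t_0)=0$. These solutions are uniformly bounded by strong monotonicity. By (4), $s(0)$ has a limit $S(x)$ as $t_0\to-\infty$. The graph of $S$ is invariant, and $S$ is Lipschitz because $\delta<\gamma$.

Now let $\Delta$ be the distance from $(x,s)$ to this graph, and let $D=\operatorname{dist}(x,K)$. If $\hat x\in K$ is nearest to $x$, then $\|s-S(\hat x)\|\le(1+2\operatorname{Lip}S)\Delta$. Comparison with the trajectory through $(\hat x,S(\hat x))$, using (4), gives (3) again. □

We next express every $d$-flow as a small Lipschitz perturbation of a rotation. The proof uses approximate eigenfunctions supported on flow boxes, a device from the theory of Rokhlin dimension [14]. We need to control the error in the Lipschitz norm of the resulting embedding.

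**Lemma 3** *Let $\varphi_t$ be a $d$-flow, let $\sigma,\delta>0$, and put $N=(d+1)^2$. There are a smooth embedding $J:M\to\mathbb C^N\setminus\{0\}$, a constant $\lambda>0$ and a smooth $\delta$-Lipschitz mapping $r:\mathbb C^N\to\mathbb C^N$ with $r(0)=0$ such that the curves $J(\varphi_{\lambda t}(m))$ solve*

$$\dot Z=i\sigma Z+r(Z), \tag{5}$$

*and $K=J(M)\cup\{0\}$ is exponentially attracting. The set $K$ can be placed in any prescribed ball about $0$.*

*Proof:* Let $Y$ generate the flow, and cover $M$ by flow boxes. Since $\dim M=d$, this cover has a finite open refinement that splits into $d+1$ families of pairwise disjoint sets. Hence there are smooth real functions $\chi_j\ge0$ and $\tau_j$ on $M$, for $0\le j\le d$, with

$$\sum_j\chi_j^2=1,\qquad Y\tau_j=1\ \text{ on }\operatorname{supp}\chi_j .$$

By Whitney's theorem there is an embedding $e:M\to\mathbb C^{d+1}$ whose first coordinate is $1$. For $\nu\ge1$ put

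$$\theta_j=\exp(i\nu\tau_j),\qquad \alpha=(\chi_j\theta_j)_j,\qquad J=\alpha\otimes e .$$

Then $YJ=i\nu J+\rho$, where $\rho=((Y\chi_j)\theta_j)_j\otimes e+\alpha\otimes Ye$.

Let $\Delta$ denote the difference of values at two points $m,\tilde m$. The following constants do not depend on $\nu$. Since $e$ has first coordinate $1$, we have $\|\Delta\alpha\|\le\|\Delta J\|$. Since $\|\alpha\|=1$, it follows that $\|\Delta e\|\le C\|\Delta J\|$. Thus $J$ is an embedding, and every fixed smooth function $f$ on $M$ satisfies $|\Delta f|\le C\|\Delta J\|$. In particular,

$$|\Delta\theta_j|\le C\nu\|\Delta J\|,\qquad \chi_j(m)|\Delta\theta_j|\le|\Delta(\chi_j\theta_j)|+|\Delta\chi_j|\le C\|\Delta J\| .$$

Taylor's formula along an orbit, together with $\chi_j\ge0$, gives Glaeser's inequality $|Y\chi_j|^2\le C\chi_j$. Taking the geometric mean of the two estimates therefore yields

$$|Y\chi_j(m)|\,|\Delta\theta_j|\le C\sqrt\nu\,\|\Delta J\|.$$

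Consequently $\|\Delta\rho\|\le C\sqrt\nu\,\|\Delta J\|$. Also $\|\rho\|\le C\|J\|$, since $\|J\|\ge1$.

Put $\lambda=\sigma/\nu$, $r_0(J(m))=\lambda\rho(m)$ and $r_0(0)=0$. For large $\nu$, the mapping $r_0$ is $\gamma$-Lipschitz on $K$ with $\gamma=\delta/6$. The field $i\sigma Z+r_0(Z)$ is tangent to $K$ and generates the required curves.

On a sufficiently thin tubular neighbourhood of $K$, the nearest point mapping $\pi$ is smooth and $2$-Lipschitz. There we set

$$r(Z)=r_0(\pi Z)-\gamma(Z-\pi Z).$$

This mapping is $5\gamma$-Lipschitz. The vector $Z-\pi Z$ is normal to $K$ and orthogonal to $i(Z-\pi Z)$. Hence, along (5),

$$\frac d{dt}\,\tfrac12\|Z-\pi Z\|^2=\langle Z-\pi Z,\dot Z\rangle=-\gamma\|Z-\pi Z\|^2 .$$

Extend $r$ to $\mathbb C^N$ by Kirszbraun's theorem. Using a cutoff supported in the tube, replace it away from $K$ by a sufficiently fine mollification. The result is smooth and $6\gamma$-Lipschitz. Finally, replacing $J$ and $r$ by $\varepsilon J$ and $\varepsilon r(\cdot/\varepsilon)$ shrinks $K$ as required. □

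The last lemma produces the rotation from any nonscalar matrix.

**Lemma 4** *Let $B$ be a real nonscalar $p\times p$ matrix with $B+B^{\mathrm T}>0$, and let $\hat B=\operatorname{diag}(B,B)$ act on $\mathbb C^{2p}$. There are a complex matrix $A$ and a Hermitian matrix $0<P<I$ such that $(A,\hat B)$ is admissible and*

$$L=-\hat B+P(\hat B-A)$$

*has an algebraically simple eigenvalue $i\sigma$ with $\sigma>0$, while all its other eigenvalues have negative real part.*

*Proof:* We choose unit vectors $q,y\in\mathbb C^p$ and numbers $b=b_1+ib_2$, $c=c_1+ic_2$, $\sigma>0$ satisfying

$$B^{\mathrm T}q=\bar bq,\qquad b_2\ge0,\qquad c=(By|y),$$

as follows.

- If $B$ is symmetric, let $q,y$ be eigenvectors with eigenvalues $b<c$, and take $\sigma=1$.
- Otherwise, take any such $q,b$, choose $y$ with $c_2<0$, and take $\sigma=-c_2$.

In both cases $b_1,c_1>0$. Define $A_0x=-ib\,(x|q)\,q$. Then

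$$\langle A_0x,x\rangle=b_2|(x|q)|^2\ge0,\qquad \langle A_0x,Bx\rangle=0 .$$

Hence $A=\operatorname{diag}(\Lambda A_0,0)+\Lambda^{-1}I$ forms an admissible pair with $\hat B$ for every $\Lambda>0$.

For $\theta>0$ put $v=(q,\sqrt{\Lambda\theta/\sigma}\,y)$. The quantity

$$Q(\theta)=\Lambda^{-1}\big((A+i\sigma)v\,\big|\,(\hat B+i\sigma)v\big)$$

is affine in $\theta$. As $\Lambda\to\infty$, its coefficients converge to those of

$$Q_0(\theta)=-\sigma b_1-i(|b|^2+\sigma b_2)+\theta(c_2+\sigma+ic_1).$$

The imaginary part of $Q_0$ has a simple zero at $\theta_0=(|b|^2+\sigma b_2)/c_1>0$. The value $Q_0(\theta_0)$ is $b(b/c-1)<0$ in the symmetric case, and $-\sigma b_1<0$ otherwise. We can therefore fix $\Lambda$ and $\theta$ so that $Q(\theta)$ is real and negative.

Put $u=(\hat B+i\sigma)v$ and $u'=-(A+i\sigma)v$, so that $(u'|u)>0$. The matrix

$$S=\frac{u'u'^*}{(u'|u)}+I-\frac{uu^*}{\|u\|^2}$$

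is positive definite, and $Su=u'$. Thus $P=(I+S)^{-1}$ satisfies $0<P<I$ and $P(u+u')=u$. Since $u+u'=(\hat B-A)v$, this gives $Lv=i\sigma v$.

It remains to control the other eigenvalues. The matrix $-\hat B+tP(\hat B-A)$ is Hurwitz at $t=0$ but not at $t=1$. Replace $P$ by $tP$ for the first $t$ at which it is not Hurwitz. The spectrum of the new $L$ lies in the closed left half-plane and meets the imaginary axis.

By changing the diagonal of a Schur form, we find an arbitrarily small $R$ such that $L+R$ has one simple nonzero imaginary eigenvalue and all others in the open left half-plane. Replacing $A$ by $A-P^{-1}R$ produces this change and preserves admissibility. If the imaginary eigenvalue lies below the real axis, conjugate the entries of $A$ and $P$. □

We can now classify the mappings $G$.

**Theorem 1** *Let $G_0:\mathbb R^p\to\mathbb R^p$ be regular, and let $\beta>0$.*

*(i) Suppose that $G_0(x)=bx+c$ with a scalar $b>0$, and let $G=G_0^{[k]}$ for any $k$. For every regular $F$ with monotonicity modulus $\mu$ and every nonempty closed convex $X$, there is $C$ such that all trajectories of (2) satisfy*

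$$\|x(t)-x^*\|\le Ce^{-\min\{b,\beta\mu\}t/2}\|x(0)-x^*\|,\qquad t\ge0.$$

*(ii) Suppose that $G_0$ is not of this form. Let $d\ge1$, $k=16(d+1)^2$ and $G=G_0^{[k]}$. There is an affine subspace $X$ such that every $d$-flow is realized by (2) for some $F$ with $(F,G)$ admissible.*

*Proof:* (i) Changing the state to $G(x)$ and the time to $bt$ reduces the claim to $G=I$ and $\beta=1$, with $\mu$ replaced by $\beta\mu/b$. Put

$$\tilde u=P_X[x-F(x)],\qquad y(t)=x(t)-e^{-t}(x(0)-x^*).$$

Then $\dot y=\tilde u-y$ and $y(0)=x^*$, so $y(t)\in X$. Let

$$u=P_X[y-F(y)],\qquad q=u-y,\qquad u^\perp=y-F(y)-u,\qquad \tilde u^\perp=x-F(x)-\tilde u .$$

Fukushima's function $V(y)=\max_{z\in X}\{\langle F(y),y-z\rangle-\frac12\|y-z\|^2\}$ is $C^1$ [5], with

$$V=\langle u^\perp,q\rangle+\tfrac12\|q\|^2,\qquad \nabla V=-u^\perp-\nabla F(y)^{\mathrm T}q .$$

The projection inequality gives $\langle u^\perp,q\rangle\ge0$ and $\langle\tilde u^\perp,u-\tilde u\rangle\le0$. Both $\|u-\tilde u\|$ and $\|u^\perp-\tilde u^\perp\|$ are at most $\varepsilon(t)=Ce^{-t}\|x(0)-x^*\|$. Therefore

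$$\dot V\le-\langle u^\perp,q\rangle-\mu\|q\|^2+\varepsilon^2+C\varepsilon\|q\|\le-\min\{1,\mu\}V+C\varepsilon^2 .$$

Since $V(x^*)=0$, we obtain

$$\|q\|^2\le2V\le Ce^{-\min\{1,\mu\}t}\|x(0)-x^*\|^2.$$

Adding the variational inequalities for $u$ and $x^*$ gives $\langle F(y)-F(x^*)+q,\,y-x^*+q\rangle\le0$. Hence $\mu\|y-x^*\|\le(1+\operatorname{Lip}F)\|q\|$, which proves (i).

(ii) We may take $\beta=1$. At some point, the Jacobian $B$ of $G_0^{[2]}$ is nonscalar, since otherwise $\nabla G_0$ would be a constant scalar matrix. By translating the state, and translating $G$ and $X$ together, we may assume that this point is $0$ and that the mapping vanishes there.

Apply Lemma 4 to $B$. Choose a vector $v$ and a complex linear functional $\ell$ with

$$Lv=i\sigma v,\qquad \ell L=i\sigma\ell,\qquad \ell v=1. \tag{6}$$

Let $N=(d+1)^2$ and $E=\mathbb C^{4p}\otimes\mathbb C^N$. Taking real and imaginary parts identifies $E$ with $4N$ copies of $\mathbb R^{2p}$. Then $G(x,s)=(H(x),H(s))$ on $E\times E$, where $H$ is regular, $H(0)=0$ and $\nabla H(0)=\hat B$.

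For a smooth $\delta$-Lipschitz $r$ with $r(0)=0$, define

$$F_1(x)=H(x)-P^{-1}\big[H(x)+Lx+v\otimes r(\ell x)\big].$$

Then $F_1(0)=0$ and $\|\nabla F_1-A\|\le C(\|\nabla H-\hat B\|+\delta)$.

Every matrix in the segment $[I,A]$ forms an admissible pair with $\hat B$. By compactness there is $\eta>0$ such that

$$\langle A'\xi,\xi\rangle\ge\eta\|\xi\|^2,\qquad \langle A'\xi,B'\xi\rangle\ge\eta\|\xi\|^2$$

whenever the real linear mappings $A'$ and $B'$ lie within $\eta$ of $[I,A]$ and $\hat B$, respectively. Fix a small ball about $0$ and a small $\delta$, less than the modulus of $H$, so that $\|\nabla H-\hat B\|\le\eta$ and $\|\nabla F_1-A\|\le\eta/2$ on the ball.

Choose a smooth cutoff $0\le\chi\le1$, supported in this ball and equal to $1$ near $0$, with

$$(\|A-I\|+\eta)\,\|x\|\,\|\nabla\chi(x)\|\le\eta/2.$$

A slowly varying function of $\log\|x\|$ has this property. Put $F_2(x)=x+\chi(x)(F_1(x)-x)$. Its Jacobian lies within $\eta$ of $[I,A]$ on the ball and equals $I$ outside. Thus the Jacobians of $F_2$ and $F_2\circ H^{-1}$ are bounded and uniformly positive definite, so $(F_2,H)$ is admissible.

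The choices of $\delta$ and $\chi$ did not depend on $r$. We now take $r$ and $K$ from Lemma 3, with $v\otimes K$ in the interior of $\{\chi=1\}$. Set

$$F(x,s)=(F_2(x),H(s)),\qquad X=\{(P^{1/2}\xi,(I-P)^{1/2}\xi):\xi\in E\}.$$

The pair $(F,G)$ is admissible. The projection onto $X$ is the usual dilation of $P$, and $P_X(w,0)=(Pw,(P-P^2)^{1/2}w)$. With $w(x)=H(x)-F_2(x)$, the model becomes

$$\dot x=Pw(x)-H(x),\qquad \dot s=-H(s)+(P-P^2)^{1/2}w(x).$$

Near $v\otimes K$, the first equation is $\dot x=Lx+v\otimes r(\ell x)$. Writing $x=v\otimes Z+y$ with $\ell y=0$ separates it into (5) and a Hurwitz linear system for $y$. Hence $v\otimes K$ is exponentially attracting.

The flow of (5) at time $-t$ is $e^{\delta t}$-Lipschitz. Lemma 2(ii) therefore gives an exponentially attracting invariant Lipschitz graph over $v\otimes K$. Its point over $0$ is an equilibrium, hence is $x^*$. Its part over $v\otimes J(M)$ is the required copy of $M$. These two compact sets are disjoint, so each is exponentially attracting. □

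**Remark 1** Part (i) adapts the argument of [5] to infeasible initial points and is included to complete the dichotomy. Strong monotonicity of $F$ cannot be weakened to monotonicity there, even under (d). For $X=\mathbb R$, $G(x)=x$ and $F(x)=x^3$, nonzero trajectories decay like $t^{-1/2}$. This also shows that [4, Corollary 1] needs an additional hypothesis.

In Theorem 1(ii), the flow is encoded in a nonlinear $F$. For linear $G$, it can be encoded entirely in $X$.

**Theorem 2** *Let $B$ be a real nonscalar $p\times p$ matrix with $B+B^{\mathrm T}>0$. Let $\beta>0$, $d\ge1$, $k=8(d+1)^2+1$ and $G=B^{[k]}$. There is a linear $F$, with $(F,G)$ admissible, such that every $d$-flow is realized by (2) for some compact convex set $X$.*

*Proof:* Again take $\beta=1$ and $N=(d+1)^2$.

*Step 1: the linear data.* The state space is $E\times\mathbb R^p$, where

$$E=E_1\oplus E_2,\qquad E_1=\mathbb C^{2p}\otimes\mathbb C^N,\qquad E_2=\mathbb C^p\otimes\mathbb C^{2N}.$$

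It consists of $8N+1$ copies of $\mathbb R^p$. We also write $B$ for its action on any collection of these copies. On $E_1$ use the matrices $A,P$ from Lemma 4, with $v,\ell$ as in (6).

Choose a real unit vector $a$ that is not an eigenvector of $B$, and put $a'=Ba-\langle Ba,a\rangle a\ne0$. On $E_2$ use

$$A=B+i\eta\,a'a^*,\qquad P=\tfrac12I,$$

with $\eta>0$ small enough for admissibility. Define $F(x,s)=(Ax,Bs)$. This mapping does not depend on the flow.

On $E$ put $W=B-A$ and $L=-B+PW$, and extend $\ell$ by zero on $E_2$. Since $L=-(A+B)/2$ on $E_2$, the restriction of $L$ to $\ker\ell$ is Hurwitz. Also $Wv\ne0$, because $B$ has no imaginary eigenvalue. For the matrices used on $E_2$ we have $Wa=-i\eta a'$. Consequently

$$(a|Wa)=0,\qquad (La|Wa)=\kappa_1+i\kappa_2,\qquad \kappa_2=-\eta\|a'\|^2\ne0, \tag{7}$$

with $\kappa_1$ real. In Steps 2 and 3, the constants $C$ depend only on these linear data.

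*Step 2: replacing $r$ by a gradient.* Given a $d$-flow, apply Lemma 3 with a small $\delta\le1/4$, less than the modulus of $B$. Let $\Psi_t$ be the flow of (5), and define

$$\zeta(Z)=\int_0^\infty e^{(i\sigma-1)t}\,r(\Psi_{-t}Z)\,dt,\qquad z(Z)=Z-\zeta(Z).$$

Then $\operatorname{Lip}\zeta\le\delta/(1-\delta)\le2\delta$, so $z$ is a bi-Lipschitz homeomorphism of $\mathbb C^N$. With dots denoting derivatives along (5),

$$\dot\zeta=(i\sigma-1)\zeta+r,\qquad \dot z=i\sigma z+\zeta. \tag{8}$$

Let $c=(v|Wv)$, and let $[\,\cdot\,]:\mathbb C^N\to\mathbb R^{2N}$ list real and imaginary parts. Define

$$f=\sqrt\delta\,[z]-\frac{i}{2\kappa_2\sqrt\delta}\,[c\zeta]\in\mathbb C^{2N},\qquad \xi(Z)=(v\otimes z,\ a\otimes f)\in E,$$

$$g(Z)=\dot\xi-L\xi=(v\otimes\zeta,\ a\otimes\dot f-La\otimes f).$$

By (8), the functions $f$, $\dot f$ and $g$ are $C\sqrt\delta$-Lipschitz in $Z$. Moreover,

$$\|W\xi(Z)-W\xi(\tilde Z)\|\ge\tfrac12\|Wv\|\,\|Z-\tilde Z\|.$$

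Thus $g$ is a $C\sqrt\delta$-Lipschitz function of $W\xi$.

The component in $E_2$ supplies the symmetry required by Lemma 1. Let tildes denote values at $\tilde Z$. The definition of $f$ gives

$$-\kappa_2\langle if,\tilde f\rangle=\tfrac12\langle z,c\tilde\zeta\rangle-\tfrac12\langle c\zeta,\tilde z\rangle.$$

By (7), the term containing $\dot f$ drops out of $\langle g,W\tilde\xi\rangle$, and

$$\begin{aligned}\langle g,W\tilde\xi\rangle&=\langle c\zeta,\tilde z\rangle-\kappa_1\langle f,\tilde f\rangle-\kappa_2\langle if,\tilde f\rangle\\&=\tfrac12\langle c\zeta,\tilde z\rangle+\tfrac12\langle c\tilde\zeta,z\rangle-\kappa_1\langle f,\tilde f\rangle .\end{aligned}$$

This expression is symmetric in $Z$ and $\tilde Z$. Lemma 1 provides $\psi:E\to\mathbb R$ with $\operatorname{Lip}\nabla\psi\le C\sqrt\delta$ and $\nabla\psi(W\xi(Z))=g(Z)$. Therefore the bi-Lipschitz embedding $\xi$ maps trajectories of (5) to trajectories of

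$$\dot x=Lx+\nabla\psi(Wx). \tag{9}$$

*Step 3: attraction.* Use coordinates $x=v\otimes z+y$, with $z\in\mathbb C^N$ and $y\in\ker\ell$. The invariant set $\mathcal G=\xi(\mathbb C^N)$ is a graph $y=\Theta(z)$ with $\operatorname{Lip}\Theta\le C\sqrt\delta$. Choose an inner product on $\ker\ell$ for which $\langle Ly,y\rangle_*\le-c_0\|y\|_*^2$, with $c_0>0$.

At a given time, compare a trajectory $(z,y)$ of (9) with the trajectory $(\hat z,\hat y)$ in $\mathcal G$ that has the same $z$-coordinate at that time. At that time, the derivative of $z-\hat z$ has norm at most $C\sqrt\delta\|y-\hat y\|_*$. The derivative of $y-\hat y$ differs from $L(y-\hat y)$ by a term with the same bound. Since

$$y-\Theta(z)=(y-\hat y)+(\Theta(\hat z)-\Theta(z)),$$

the upper right derivative satisfies

$$D^+\|y-\Theta(z)\|_*\le(-c_0+C\sqrt\delta)\,\|y-\Theta(z)\|_* .$$

The norm on the right is comparable to $\operatorname{dist}(x,\mathcal G)$. For small $\delta$, Lemma 2(i) shows that $\xi(K)$ is exponentially attracting for (9).

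*Step 4: replacing the gradient by a projection.* Choose $m>0$ with $2mI\le P\le(1-2m)I$, and take $\delta$ small enough that $\operatorname{Lip}\nabla\psi\le m$. The function

$$U(w)=\tfrac12\langle Pw,w\rangle+\psi(w)$$

is then $m$-strongly convex, and its gradient $u=\nabla U$ is $(1-m)$-Lipschitz. Let $\mathcal B\subset E$ be a closed ball containing $W\xi(K)$ in its interior. On $\mathcal B$ define

$$h(w)=\big(R+2\langle u(w),w\rangle-2U(w)-\|u(w)\|^2\big)^{1/2}.$$

For a sufficiently large constant $R$, this function is well defined and $m$-Lipschitz. Set

$$X=\operatorname{conv}\{(u(w),\,h(w)a):w\in\mathcal B\}\subset E\times\mathbb R^p .$$

This set is compact and convex. We claim that

$$P_X(w,0)=(u(w),h(w)a)\qquad\forall w\in\mathcal B. \tag{10}$$

Fix $w,\tilde w\in\mathcal B$, and let tildes denote values at $\tilde w$. Put $D=U(w)-U(\tilde w)-\langle\tilde u,w-\tilde w\rangle$. The standard inequalities for smooth strongly convex functions give

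$$D\ge\frac{\|\tilde u-u\|^2}{2(1-m)},\qquad D\ge\frac m2\|\tilde w-w\|^2 .$$

Using the definition of $h$, we obtain

$$\begin{aligned}\langle w-u,\tilde u-u\rangle-h(\tilde h-h)&=-D+\tfrac12\|\tilde u-u\|^2+\tfrac12(\tilde h-h)^2\\&\le-mD+\tfrac{m^2}2\|\tilde w-w\|^2\le0 .\end{aligned}$$

This is the projection inequality at every generator of $X$, so (10) follows.

Finally, $G(x,s)-F(x,s)=(Wx,0)$. Wherever $Wx\in\mathcal B$, the model (2) therefore consists of (9) and

$$\dot s=-Bs+h(Wx)a .$$

Extend $h$ to a Lipschitz function on $E$ and apply Lemma 2(ii). As in Theorem 1(ii), the resulting graph over $\xi(K)$ consists of $x^*$ and the required copy of $M$. The extension does not affect a neighbourhood of this graph, so both sets are exponentially attracting for (2). □

We conclude with two special cases. They show what happens near the cases $G(x)=x$ and $F(x)=x$ considered in [4].

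**Corollary 1** *Let $\varepsilon,\beta>0$, and let $G$ be diagonal with alternating entries $1$ and $1+\varepsilon$. In $\mathbb R^{66}$ there is one linear $F$, with $(F,G)$ admissible, for which (2) has arbitrarily many exponentially attracting periodic orbits as the compact convex set $X$ varies. In $\mathbb R^{258}$ there are a linear $F$, with $(F,G)$ admissible, and a compact convex $X$ for which (2) has an exponentially attracting set of positive topological entropy.*

*Proof:* Apply Theorem 2 to $B=\operatorname{diag}(1,1+\varepsilon)$. For $d=1$, use disjoint unions of circles. For $d=3$, use the suspension of a hyperbolic automorphism of the two-torus. □

**Corollary 2** *Let $B,\beta,d,k$ be as in Theorem 2, and let $F=B^{[k]}$. There is a linear $G$, with $(F,G)$ admissible, such that every $d$-flow is realized by (2) for some compact convex $X$.*

*Proof:* Absorb $\beta$ into $B$. In Step 1, interchange the roles of $A$ and $B$ and replace $P$ by $I-P$. This preserves admissibility and $L=-PA-(I-P)B$, and it replaces $W$ by $-W$. The properties $Wv\ne0$, $(a|Wa)=0$ and $\kappa_2\ne0$ still hold, so Steps 2–4 apply. □

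**Remark 2** By [7], the linear pairs in Corollary 1 give global exponential stability on every box. That conclusion therefore does not extend to general convex sets, even when $F$ is also $G$-strongly monotone and $G$ is arbitrarily close to the identity. Since $x^*$ remains locally exponentially stable in our examples, checking stability near the solution does not reveal the failure.

**Remark 3** Some use of copies is necessary in Theorem 1(ii). For $n=1$, the function $G-P_X[G-\beta F]$ is strongly increasing for every admissible pair, so all trajectories converge. We do not claim that our numbers of copies are minimal, and we do not classify $G$ in each fixed dimension. Some restriction on rest points is also necessary, because (2) has only one equilibrium.
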